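\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{The Speed Needed for Real-Time Multi-Trip Route Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Ambulance Bus Routing Problem, one vehicle makes repeated trips to bring individuals to a facility. We let $N$ calls arrive over time and ask how much faster a bus dispatched in real time must be to compete with one whose dispatcher knows every call in advance. If both serve calls in order of arrival, a factor of 8 suffices for every individual in every symmetric network. Without this rule, no constant factor suffices. Consider possibly asymmetric networks whose travel times to and from the facility are within a fixed factor of each other. The optimal competitive ratio for total service time at speed $s$ is $N^{\Theta(1/s)}$, for $s$ from a constant up to order $\log N/\log\log N$. In the Euclidean plane it is $N^{\Omega(1/s^2)}$, for $s$ up to order $\sqrt{\log N/\log\log N}$. On these networks, speed $\Theta(\log N)$ is necessary and sufficient for one policy to match the optimum for all non-increasing satisfaction functions at once. The lower bounds use an uncapacitated bus.
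\end{abstract}

\section{Introduction}
\label{Sec:Intro}

Routing models for evacuation and casualty transport usually start from a complete list of the people to be collected. A dispatcher rarely has such a list. Calls come in surges, the affected area shifts, and each trip must be chosen before the next calls are known. A long trip collects people efficiently but keeps them waiting, and a stop that is skipped now may or may not lie on a later route.

\citet{cavdar} introduced the Ambulance Bus Routing Problem (ABRP) to support such decisions. A single capacitated bus brings individuals to a facility, and each individual's satisfaction falls with the time it takes to get there. They derive a simple loading rule when all calls are known, locations are uniform, and satisfaction is linear. Their motivation is dispatch in real time, and they leave general satisfaction functions open. Both concerns lead to a more basic question: when calls arrive over time, does \emph{any} dispatch policy come close to the optimal routes?

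At equal speeds the answer is negative, because a fully loaded bus cannot recover from a mistake. We therefore give the real-time dispatcher a bus that is $s$ times faster, and compare it with a \emph{clairvoyant} dispatcher who knows all calls in advance. For the closest known problems, a speed slightly above one is enough for a constant-factor guarantee. For the ABRP, the answer depends on the fairness rule discussed by \citet{cavdar}, under which individuals are served in the order of their calls. We prove the following for instances with at most $N$ calls.

\begin{enumerate}
\item Under the fairness rule, a constant speed replaces clairvoyance. In a symmetric network, a real-time bus of speed 8 delivers every individual no later than any fair clairvoyant schedule does (Theorem~\ref{Thm:Fair}).

\item Without the rule, no constant speed does. Allow asymmetric travel times, and let the times to and from the facility be within a fixed factor of each other. The optimal competitive ratio for total service time is then $N^{\Theta(1/s)}$, for $s$ between a constant and a constant multiple of $\log N/\log\log N$ (Corollary~\ref{Cor:Main}). This is our main result.

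\item The obstacle is already present in the Euclidean plane. There the ratio is $N^{\Omega(1/s^2)}$ for $s$ up to a constant multiple of $\sqrt{\log N/\log\log N}$ (Theorem~\ref{Thm:Plane}).

\item On the networks of item 2, one policy of speed $O(\log N)$ matches the clairvoyant optimum for every non-increasing satisfaction function at once (Theorem~\ref{Thm:Upper}). This speed is optimal up to a constant factor, even in the plane (Proposition~\ref{Prop:AllS}).
\end{enumerate}

The policies are deterministic and work for any capacity. The lower bounds use an uncapacitated bus and allow several callers at one location. Those in items 2 and 3 hold for randomized policies, with unlimited computing power, that know the distribution of the calls.

Section~\ref{Sec:Lit} discusses earlier work, and Section~\ref{Sec:Def} defines the model. Section~\ref{Sec:Pol} gives the two policies, and Section~\ref{Sec:Low} gives the lower bounds. Section~\ref{Sec:Conc} lists what remains open. Proofs are in the appendices.

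\section{Literature Review}
\label{Sec:Lit}

Three streams of research bear on our question.

\emph{Emergency and Dynamic Routing:} \citet{bish} and \citet{dikas} plan bus evacuations for known demand. \citet{cavdar} approximate the ABRP using the tour length formula of \citet{bhh}. \citet{bvr} let demand arrive over time, but as a stationary random process. For arbitrary arrivals, constant competitive ratios are known when completion times are measured from time zero \citep{bkl}. Time measured from each call, known as flow time, is much harder to control, and positive results restrict the load \citep{hkr} or increase the speed. Closest to our setting, \citet{guo} study repeated delivery trips from one depot. They show that speed $1+\epsilon$ gives ratio $O(1/\epsilon)$ for the \emph{maximum} flow time in every metric. The cumulative objective of the ABRP is the \emph{total} flow time.

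\emph{Scheduling with Extra Speed:} Comparison with a slower optimum is due to \citet{kp}. Routing on a star is closely related to broadcast scheduling. There, total flow time has no constant ratio at equal speeds \citep{kpv}, but has one at speed $1+\epsilon$ \citep{imm}. For scheduling under arbitrary packing constraints, \citet{ikm} prove a super-constant speed lower bound when job sizes are hidden. A recent preprint gives speed lower bounds when the sizes are known \citep{prices}. The constraints in these results do not come from travel times.

\emph{Service with Delay Costs:} In the model of \citet{aggp}, movement is instantaneous and is paid for together with request-specific delay costs. Logarithmic ratios are known for this model and for related network design problems \citep{at,t23}. Nearly logarithmic lower bounds are known for set cover and directed Steiner tree with delay \citep{t21}, and on the line when deadlines are hidden \citep{line}. Like ours, such lower bounds use many levels of urgency. In our problem a service is a single tour, all individuals have the same known linear loss, and travel takes time.

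To our knowledge, the speed needed for total flow time in multi-trip routing has not been determined before. We borrow several tools. Geometrically growing budgets come from minimum latency routing and scheduling \citep{blum,hall}. Serving the calls of one time window during the next is the device of \citet{guo}. The nested rows in our planar construction follow the lower bounds for online Steiner trees \citep{iw,aa}.

\section{Problem Description}
\label{Sec:Def}

A network consists of a set of locations, a facility $0$, and travel times $d(u,v)\ge0$ that satisfy the triangle inequality. It is \emph{symmetric} if $d(u,v)=d(v,u)$ for all $u,v$. It has \emph{spread at most $\Delta$} if $d(0,x)$ and $d(x,0)$ lie in $[1,\Delta]$ for every location $x$ from which a call can come. We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2.

Individual $i$ calls at time $r_i\ge0$ from location $x_i$, where $r_1\le r_2\le\cdots$. There are at most $N$ calls. A \emph{schedule} is a sequence of trips, each starting and ending at the facility. A trip picks up at most $C$ individuals, none before his or her call. The bus may wait, and it may leave before a call is made. At speed $s$ it needs time $d(u,v)/s$ to go from $u$ to $v$. The \emph{length} of a trip is its driving time at unit speed.

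Let $A_i$ be the time at which individual $i$ reaches the facility, and let $F_i=A_i-r_i$ be the \emph{service time}. Total satisfaction is $\sum_i S(F_i)$ for a non-increasing function $S$. For $S(t)=a-bt$ with $b>0$, maximizing it is the same as minimizing the total service time $\sum_iF_i$. When all $r_i=0$, this is the ABRP.

A schedule is \emph{fair} if $A_1\le A_2\le\cdots$. \citet{cavdar} use this rule in their approximation, while their integer program does not impose it. We treat both versions.

A \emph{real-time policy} knows the network and the bound $N$. It learns each call when the call is made, and it may randomize and revise a trip in progress. Let $\OPT$ be the least total service time of any unit-speed schedule, fair or not. A policy has \emph{competitive ratio} $\rho$ if $\E\sum_iF_i\le\rho\,\OPT$ on every instance. Our lower bounds use only two properties of a policy of speed $s$.
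\begin{itemize}
\item[(R1)] The deliveries before time $u$ are determined by the calls before time $u$ and the policy's random bits.
\item[(R2)] The trips that end by time $u$ have total length at most $su$.
\end{itemize}

\section{Real-Time Dispatch Policies}
\label{Sec:Pol}

\subsection{Dispatch with the Fairness Rule}

Let $\gamma$ be such that $d(0,x)\le(\gamma-1)d(x,0)$ at all call locations. In a symmetric network we take $\gamma=2$. For $h\le i$, let $c(h,i)$ be the least total length of a fair sequence of trips that delivers individuals $h,\dots,i$, ignoring call times. When call $i$ arrives, the dispatcher computes the target time
\[
D_i=\max_{h\le i'\le i}\bigl\{r_h+c(h,i')/\gamma\bigr\}.
\]
Suppose that the bus is free at time $u$ and $h$ is the first waiting individual. The dispatcher takes the largest $i$ with
\begin{equation}
r_i\le u\qquad\text{and}\qquad c(h,i)\le2\gamma(D_h-r_h),
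\label{Eq:Batch}
\end{equation}
and delivers the batch $h,\dots,i$ by the trips that attain $c(h,i)$. The choice $i=h$ always satisfies \eqref{Eq:Batch}.

\begin{theorem}
\label{Thm:Fair}
At speed $4\gamma$, this policy is fair and delivers every individual no later than any fair unit-speed schedule does. In particular, speed $8$ suffices in every symmetric network, for any capacity and any spread.
\end{theorem}

Appendix~\ref{Ap:Fair} contains the proof. Since the guarantee holds for each individual, it holds for every satisfaction function.

\subsection{Dispatch without the Fairness Rule}

Without the rule, the optimum may serve some individuals quickly and let others wait much longer. Our policy therefore works at several time scales at once. Assume spread at most $\Delta$. Call a set of individuals a \emph{load} if it has at most $C$ members and a trip of length at most $3\Delta$ visits them all. Every single individual is a load.

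\begin{algorithm}[h]
\caption{Window Policy}
\label{Alg:Window}
\begin{algorithmic}[1]
\Require Integers $K\ge2$ and $L\ge1$ with $K^L\ge N$.
\State Divide time into slots of length $1/6$.
\For{each level $\ell=0,\dots,L$, in parallel}
\State Divide time into half-open windows of $3K^\ell$ slots.
\State At the end of each window, choose at most $3K^\ell$ loads that together contain as many of that window's callers as possible.
\State Assign these loads to distinct slots of the next window.
\EndFor
\State In each slot, deliver the assigned loads, skipping anyone already delivered.
\end{algorithmic}
\end{algorithm}

Write $F_{(i)}$ for the $i$th smallest service time.

\begin{theorem}
\label{Thm:Upper}
In a network of spread at most $\Delta$, Algorithm~\ref{Alg:Window} can be run at speed $18\Delta(L+1)$. If $F^*_i$ are the service times of any unit-speed schedule, then
\[
F_{(i)}\le\frac K2\,F^*_{(i)}\qquad\text{for all } i.
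\]
For $N\ge2$, this has two consequences.
\begin{enumerate}
\item[(a)] Speed $s\ge36\Delta$ gives competitive ratio at most $N^{54\Delta/s}$.
\item[(b)] Speed $18\Delta(\lceil\log N\rceil+1)$ gives $\sum_iS(F_i)\ge\sum_iS(F_i^*)$ for every non-increasing $S$ and every unit-speed schedule.
\end{enumerate}
\end{theorem}

Appendix~\ref{Ap:Upper} contains the proof. As stated, both policies solve routing subproblems exactly. In symmetric networks they can be run in polynomial time at a constant factor more speed, as shown at the ends of Appendices~\ref{Ap:Fair} and~\ref{Ap:Upper}.

\section{Limits of Real-Time Dispatch}
\label{Sec:Low}

Algorithm~\ref{Alg:Window} makes separate trips for each time scale, whereas a clairvoyant dispatcher can serve all scales on one trip. We now show that this waste cannot be avoided in general. Throughout the section, capacity is unlimited and the fairness rule is not imposed.

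\subsection{Asymmetric Networks}
\label{Sec:Dir}

\begin{theorem}
\label{Thm:Dir}
There is an absolute constant $c>0$ with the following property. If $N\ge16$ and $1\le s\le c\log N/\log\log N$, then there is a network of spread $1$ on which every real-time policy of speed $s$ has competitive ratio at least $N^{1/(102s)}$.
\end{theorem}

Together with Theorem~\ref{Thm:Upper}(a), this determines the order of the exponent.

\begin{corollary}
\label{Cor:Main}
Let $N\ge16$ and $36\Delta\le s\le c\log N/\log\log N$. The best competitive ratio that speed $s$ can guarantee on all networks of spread at most $\Delta$, for all capacities, lies between $N^{1/(102s)}$ and $N^{54\Delta/s}$.
\end{corollary}

The construction works as follows. In each period, calls of $k$ classes arrive, with $k$ locations per class. One trip can cheaply visit one location of each class. In each class, all locations but one will turn out to lead on to later calls, so they can be collected in bulk. We call the remaining location the \emph{key}. A clairvoyant dispatcher collects the $k$ keys of a period on one trip. A real-time dispatcher learns the key of one class only when the key of the preceding class is overdue, and so needs a trip for each.

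Formally, fix integers $k\ge2$ and $K\ge2k$, and let $T=K^{k+1}$. The locations other than the facility are the tuples $(t,j,a,h)$. Here $t\in\{0,\dots,T-1\}$ is a period, $j\in[k]$ is a class, $a\in[k]$, and $h=(h_0,\dots,h_{t-K^j})$ is a string over $[k]$, which is empty if $t<K^j$. Write $(t,j,a,h)\prec(t',j',a',h')$ if either
\begin{enumerate}
\item[(i)] $j<j'$ and $t\le t'$, or
\item[(ii)] $j=j'$, $t'\ge t+K^j$, the string $h'$ extends $h$, and $h'_t\ne a$.
\end{enumerate}
This relation is transitive: two steps of type (ii) give a step of type (ii), and any other two steps give one of type (i). For distinct locations $u,v\ne0$, set
\[
d(0,v)=d(v,0)=1,\qquad
d(u,v)=\begin{cases}k^{-2}&\text{if }u\prec v,\\ 2&\text{otherwise.}\end{cases}
\]
Transitivity gives the triangle inequality. The network is fixed and known to the dispatcher.

The calls are random. Draw independent uniform values $\alpha(t,j)\in[k]$, and let
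\[
v(t,j,a)=\bigl(t,\,j,\,a,\,(\alpha(0,j),\dots,\alpha(t-K^j,j))\bigr).
\]
At time $6t$, for all $j,a\in[k]$, exactly $K^{k-j}$ individuals call from $v(t,j,a)$. The key of period $t$ and class $j$ is $v(t,j,\alpha(t,j))$. No call before time $6(t+K^j)$ depends on $\alpha(t,j)$.

\begin{lemma}
\label{Lem:DirOpt}
For every outcome of $\alpha$, we have $\OPT\le6k^4TK^k$.
\end{lemma}

\begin{lemma}
\label{Lem:DirAlg}
Every real-time policy of speed $s\le k/24$ has $\E\sum_iF_i\ge3kTK^{k+1}$.
\end{lemma}

Appendix~\ref{Ap:Dir} proves the two lemmas and deduces Theorem~\ref{Thm:Dir}.

\subsection{The Euclidean Plane}

The preceding construction relies on one-way travel. We next consider straight-line travel, with calls in the unit square $[0,1]^2$ and the facility at $(-1,0)$. We call this the \emph{planar network}. It is symmetric and has spread at most 3.

\begin{theorem}
\label{Thm:Plane}
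There is an absolute constant $c>0$ with the following property. If $N\ge16$ and $1\le s\le c\sqrt{\log N/\log\log N}$, then every real-time policy of speed $s$ on the planar network has competitive ratio at least $N^{c/s^2}$.
\end{theorem}

Appendix~\ref{Ap:Plane} contains the proof. It uses $M^2$ classes of calls, placed along nested horizontal rows. A bus crossing the square can collect a row of any class with a detour of length about $1/M$. The calls of each class repeat in an area about $M$ times and then stop without warning. A clairvoyant dispatcher makes the detour only after the last repetition, at total cost $O(1)$ per crossing. A real-time dispatcher must either make it every time or return after the calls have stopped. Either choice costs about $1/M$ per class, and hence about $M$ per crossing.

Finally, the speed in Theorem~\ref{Thm:Upper}(b) has the right order, even in the plane and even for a clairvoyant dispatcher.

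\begin{proposition}
\label{Prop:AllS}
For every $k\ge1$, there is an instance on the planar network with $2^{O(k)}$ calls and the following property. Any one schedule that attains at least the best unit-speed total satisfaction for every non-increasing $S$ has speed at least $k/24$.
\end{proposition}

Appendix~\ref{Ap:AllS} contains the proof.

\section{Conclusions and Future Work}
\label{Sec:Conc}

The fairness rule decides how much advance knowledge is worth in the ABRP. With the rule, a constant increase in speed makes up for it in every symmetric network. Without the rule, every fixed speed leaves a loss that is polynomial in the number of calls, even in the plane. On networks of bounded spread, the worst-case exponent has order $1/s$, and logarithmic speed removes the loss for all satisfaction functions. Constant-factor guarantees at constant speed must therefore rest on further assumptions, such as the uniform dispersion used by \citet{cavdar}.

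Two gaps remain. For symmetric networks, including the plane, we place the exponent only between orders $1/s^2$ and $1/s$. For asymmetric networks, we place the speed needed for a constant ratio only between orders $\log N/\log\log N$ and $\log N$. It would also be useful to know whether constant speed suffices when call times are arbitrary but locations are independent draws from one distribution.

\appendix

\section{Proof of Theorem~\ref{Thm:Fair}}
\label{Ap:Fair}

\begin{proof}
Take a fair unit-speed schedule with arrival times $A_i^*$, and let $h\le i$. Individuals $h,\dots,i$ are picked up at or after $r_h$ and delivered by $A_i^*$. Let $x$ be the location of the first of these pickups. From that pickup until $A_i^*$, the bus travels at most $A_i^*-r_h$ and ends at the facility. Hence $d(0,x)\le(\gamma-1)(A_i^*-r_h)$. Adding the leg from $0$ to $x$ and skipping all other individuals gives $c(h,i)\le\gamma(A_i^*-r_h)$. Since the $A_i^*$ are non-decreasing, $D_i\le A_i^*$ for all $i$. It remains to show that the policy delivers each $i$ by time $D_i$.

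We prove by induction that a batch $h,\dots,i$ starts at a time
\begin{equation}
u\le(r_h+D_h)/2.
\label{Eq:Inv}
\end{equation}
By \eqref{Eq:Batch}, the batch takes time $p=c(h,i)/(4\gamma)\le(D_h-r_h)/2$. Thus \eqref{Eq:Inv} gives $u+p\le D_h$. This suffices, because the targets are non-decreasing.

Inequality \eqref{Eq:Inv} holds whenever a batch starts at the call time of its first member, as the first batch does. Suppose that it holds for $h,\dots,i$, and that the next batch starts at $u+p$ with $h'=i+1$.

If $r_{h'}\le u$, then $c(h,h')>2\gamma(D_h-r_h)$ by the choice of $i$. Hence $D_{h'}\ge2D_h-r_h$, and $(r_{h'}+D_{h'})/2\ge D_h\ge u+p$.

If $r_{h'}>u$, we use $D_{h'}\ge r_h+4p$ and $D_{h'}\ge D_h\ge2u-r_h$. Averaging gives $D_{h'}\ge u+2p$, and again $(r_{h'}+D_{h'})/2\ge u+p$.
\end{proof}

In a symmetric network, we can compute fair trips of total length at most $\frac32c(h,i)$ in polynomial time. We use the $\frac32$-approximate tours of \citet{chr} and a dynamic program over the points where trips are split. The proof applies to these lengths with $\gamma=3$, so speed 12 suffices.

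\section{Proof of Theorem~\ref{Thm:Upper}}
\label{Ap:Upper}

\begin{proof}
A slot has length $1/6$ and holds at most $L+1$ trips, each of length at most $3\Delta$. Speed $18\Delta(L+1)$ therefore suffices.

Fix a unit-speed schedule. The individuals it picks up in a time interval of length 1 form a load. Indeed, pickups on different trips are at least 2 time units apart, so there are at most $C$ of them. A trip that visits them in the same order has length at most $\Delta+1+\Delta\le3\Delta$.

Consider a level-$\ell$ window $[a,a+K^\ell/2)$. Its callers with $F_i^*\le2K^\ell$ are picked up during $[a,a+3K^\ell)$, so they fit in $3K^\ell$ loads. The algorithm selects at least as many callers from this window and delivers each within time $K^\ell$. Summing over windows gives
\begin{equation}
\#\{i:F_i\le K^\ell\}\ge\#\{i:F_i^*\le2K^\ell\},\qquad \ell=0,\dots,L.
\label{Eq:Count}
\end{equation}

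Let $x=F^*_{(i)}$, and note that $x\ge1$. If $x\le2K^L$, take the least $\ell\ge0$ with $x\le2K^\ell$. Then \eqref{Eq:Count} gives $F_{(i)}\le K^\ell\le Kx/2$. If $x>2K^L$, note that level $L$ selects every caller because $K^L\ge N$. Hence $F_{(i)}\le K^L<x$.

For (a), take $L=\lfloor s/(18\Delta)\rfloor-1\ge s/(54\Delta)$ and $K=\lceil N^{1/L}\rceil$, so that $K/2\le N^{1/L}$. For (b), take $K=2$ and $L=\lceil\log N\rceil$, so that $F_{(i)}\le F^*_{(i)}$ for all $i$.
\end{proof}

In a symmetric network, the selection can be made in polynomial time as follows. The algorithm of \citet{garg} finds a tree that spans the facility and $q$ callers and has at most twice the least possible length. Let $n=3K^\ell$, and take the largest $q\le Cn$ for which it returns length at most $6\Delta n$. This $q$ is at least the number of callers in any $n$ loads. Double the tree and cut the resulting tour into at most $12n$ pieces of length at most $\Delta$. Splitting the pieces to respect capacity gives at most $12n+q/C\le13n$ loads. Thus 13 times the stated speed suffices.

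\section{Proof of Theorem~\ref{Thm:Dir}}
\label{Ap:Dir}

A \emph{chain} is a set of locations that is totally ordered by $\prec$. A chain of at most $k^2$ locations can be collected by a trip of length at most 3.

\begin{proof}[Proof of Lemma~\ref{Lem:DirOpt}]
We make two trips in each period $[6t,6t+6)$ and continue until everyone is delivered. The first trip collects the $k$ keys of period $t$, which form a chain by (i).

The second trip is given to the $k^2$ pairs $(j,a)$ in rotation. On its $n$th turn, pair $(j,a)$ collects everyone waiting at the non-key locations $v(t',j,a)$ with $t'\equiv n\pmod{K^j}$. These locations form a chain by (ii). Each residue is served once every $k^2K^j$ periods, so the chain has at most $k^2$ locations.

Every class-$j$ individual therefore has service time at most $6k^2K^j$. There are $TkK^{k-j}$ such individuals. Summing over the $k$ classes gives the bound.
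\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:DirAlg}]
Consider the trips that end by time $12T$. For each, list its pickup locations in order of first pickup, and cut the list wherever a location does not precede the next under $\prec$. A trip that is cut into $n$ chains has length at least $2n$. By (R2), there are at most $6sT$ chains in all.

Let a chain belong to a trip that ends at time $u$. The \emph{age} of a location $v(t,j,a)$ in it is $u/6-t\ge0$. The location is \emph{young} if its age is less than $K^j$, and \emph{ripe} if its age lies in $[K^j,K^{j+1})$.

A chain contains at most one ripe key. To see this, let the key of $(t,j)$ precede the key of $(t',j')$. Relation (ii) never starts at a key, so $j<j'$ and $t\le t'$. If the first key is ripe, then the second has age less than $K^{j+1}\le K^{j'}$ and is young. Hence at most $6sT$ keys are collected while ripe.

A chain contains at most one young location of each class, because the periods of two such locations would differ by less than $K^j$. Let $I(t,j,a)$ indicate that someone from $v(t,j,a)$ is delivered before time $6(t+K^j)$. Then $\sum_{t,j,a}I(t,j,a)\le6sTk$. By (R1), the variables $I(t,j,1),\dots,I(t,j,k)$ are jointly independent of $\alpha(t,j)$. The expected number of keys collected while young is therefore
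\[
\sum_{t,j}\E\,I\bigl(t,j,\alpha(t,j)\bigr)=\frac1k\sum_{t,j,a}\E\,I(t,j,a)\le6sT.
\]

There are $kT$ keys, and $12sT\le kT/2$. Also $6(t+K^{j+1})\le12T$ for all $t$ and $j$. So in expectation, at least $kT/2$ keys have nobody delivered before time $6(t+K^{j+1})$. Each of them contributes at least $K^{k-j}\cdot6K^{j+1}=6K^{k+1}$ to the total service time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Dir}]
Let $k=\lceil24s\rceil\le25s$ and $K=\lfloor N^{1/(2k+1)}\rfloor\ge\frac12N^{1/(51s)}$. If $c$ is small enough, then
\[
N^{1/(102s)}\ge(\log N)^{1/(102c)}\ge4k^3,
\]
and in particular $K\ge2k$. The number of calls is $Tk\sum_jK^{k-j}\le2kK^{2k}\le N$. By the two lemmas, for every policy some outcome of $\alpha$ gives a ratio of at least $K/(2k^3)\ge N^{1/(102s)}$.
\end{proof}

\section{Proof of Theorem~\ref{Thm:Plane}}
\label{Ap:Plane}

We use the following bound here and in Appendix~\ref{Ap:AllS}.

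\begin{lemma}
\label{Lem:Sep}
Suppose that a trip visits distinct points $p_1,\dots,p_n$, and that each $p_i$ is at distance at least $\rho_i$ from the other listed points and from the facility. Then the trip has length at least $\sum_i\rho_i$.
\end{lemma}

\begin{proof}
Shortcut the trip to the listed points. The leg that leaves $p_i$ has length at least $\rho_i$.
\end{proof}

Let $M$ be the least even integer with $M\ge1600s$, and set
\[
k=M^2,\qquad B=M+1,\qquad R=kB,\qquad q=R^k.
\]
Let $K\ge R$ be an integer, to be fixed at the end. Define
\[
n_j=(KB)^{j-1},\qquad T=(KB)^k,\qquad \delta_j=K^{-k}R^{-j}.
\]

\textbf{Time structure.} There are $T$ periods, each of length 50. For $j\in[k+1]$, divide them into consecutive \emph{$j$-blocks} of $n_j$ periods. Each $(j+1)$-block consists of $KB$ blocks of level $j$, which we label by the pairs $(g,b)\in[K]\times[B]$ as follows. Draw $\tau_1,\dots,\tau_K$ uniformly from $[M]$, independently of each other and of the draws for all other blocks. The \emph{first run} of $g$ is $(g,1),\dots,(g,\tau_g)$, and its \emph{second run} is $(g,\tau_g+1),\dots,(g,B)$. The labels appear in this order: the first runs of $1,\dots,K$, and then the second runs of $1,\dots,K$.

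Every run has between 1 and $M$ blocks. Hence the $K-1$ blocks that follow the first run of $g$ lie in the same $(j+1)$-block, and none has first label $g$. We call them the \emph{pause} of that run.

Each period $t$ inherits a label $(g_j,b_j)$ from its $j$-block, for every $j\in[k]$. Within a $j$-block, the labels of levels $j,\dots,k$ are constant, and every combination of the lower labels occurs exactly once.

\textbf{Locations.} Fix a bijection $\sigma:[K]^k\to\{0,\dots,K^k-1\}$. The \emph{class-$j$ row} of period $t$ is the horizontal line at height
\[
y_j(t)=\sigma(g_1,\dots,g_k)\,\delta_0+\sum_{i=1}^{j-1}b_i\,\delta_{i+1}.
\]
We call $(g_1,\dots,g_k)$ the \emph{strip} of the row. The row has $1/\delta_j$ \emph{sites}, at abscissas $0,\delta_j,\dots,1-\delta_j$. Each site is the lower left corner of a \emph{cluster}, which is a $q\times q$ grid of points with spacing $\epsilon_j=\delta_j/(Mq^2)$. Since $1\le b_i\le B\le R/2$, the following facts hold.
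\begin{enumerate}
\item[(G1)] The $n_j$ periods of a $j$-block have distinct class-$j$ rows. The set of these rows depends only on $g_j,\dots,g_k$.
\item[(G2)] We have $0\le y_k(t)-y_j(t)\le2B\delta_{j+1}$.
\item[(G3)] Class-$j$ sites lie in $\delta_j\mathbb Z^2$, rows of different classes are distinct, and clusters have diameter at most $\delta_k/4$. So a class-$j$ point is at distance at least $\epsilon_j$ from every other point, and at least $\delta_j/2$ from every other class-$j$ cluster.
\item[(G4)] Points in different strips are at distance at least $\delta_1$.
\end{enumerate}

\textbf{Calls.} For each $j\in[k]$, at the start of each $j$-block, $w_j=(KBR)^{k-j}$ individuals call from every cluster point of the block's class-$j$ rows. There are $n_jq^2/\delta_j$ such points, so the number of these calls is
\[
U=w_jn_jq^2/\delta_j=(KB)^{k-1}K^kR^{3k},
\]
which does not depend on $j$. Class $j$ has $TU/n_j$ calls in all. The total number of calls is at most $2TU\le K^{8k}$.

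\begin{lemma}
\label{Lem:PlaneOpt}
For every outcome of the draws, $\OPT\le50kBTU$.
\end{lemma}

\begin{proof}
Say that a period \emph{closes} class $j$ if its $j$-block is the last block of a run. By (G1), all blocks of a run have the same class-$j$ rows. It is therefore enough to collect each of these rows once after the last block has started.

We make two trips per period. The first crosses the square at height $y_k(t)$, which takes length at most 5 including the legs from and to the facility. It also collects the class-$j$ row of $t$ for the $12M$ smallest classes $j$ that $t$ closes, or for all such classes if there are fewer. By (G2), the detour to a site, through its cluster and back, has length at most $4B\delta_{j+1}+2q^2\epsilon_j$. A whole row thus costs at most $4/k+2/M\le3/M$, and the trip has length at most 41.

The class-$j$ row of a period that closes $j$ is skipped only if the period also closes $12M$ classes below $j$. In every $(i+1)$-block, exactly a fraction $2/B$ of the $i$-blocks end a run. A uniformly random period of a given $j$-block therefore closes the classes $i<j$ independently, each with probability $2/B$. The fraction of skipped rows in the block is at most
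\[
\binom{k}{12M}\Bigl(\frac2B\Bigr)^{12M}\le\Bigl(\frac e6\Bigr)^{12M}\le\frac1k .
\]

The second trip is given to the $k$ classes in rotation. It collects one skipped row and has length at most 6. A block leaves at most $\lfloor n_j/k\rfloor$ skipped rows of class $j$, and these are collected in the next $n_j$ periods, past the horizon if necessary.

The two trips fit in one period. Every class-$j$ individual is delivered within $(M+1)n_j=Bn_j$ periods, so each class contributes at most $50BTU$.
\end{proof}

\begin{lemma}
\label{Lem:PlaneAlg}
Every real-time policy of speed $s$ has $\E\sum_iF_i\ge50KU\cdot kT/(4B)$.
\end{lemma}

\begin{proof}
Let $r$ range over all first runs at all levels, and write $n(r)=n_j$ if $r$ consists of $j$-blocks. Each level has $T/(Bn_j)$ first runs, so
\[
W:=\sum_rn(r)=kT/B\ge MT/2.
\]
By (R2), the trips that end by time $50T$ have total length $\Lambda\le50sT\le W/16$.

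Fix a first run $r$ of $j$-blocks. Let $\tau$ be its length, and let $P$ be the set of its $n_jq^2/\delta_j$ class-$j$ points. For $b\le\tau$, let $X_{r,b}$ be the fraction of points of $P$ from which someone who called at the start of the run's $b$th block is delivered during that block. Blocks are half-open time intervals. Put $X_{r,b}=0$ for $b>\tau$, and write $X_r=X_{r,\tau}$. Let $Y_r$ be the fraction of points of $P$ from which someone who called at the start of the last block is delivered during the pause.

We first bound the deliveries within blocks. Apply Lemma~\ref{Lem:Sep} to all pickup points of a trip, with $\rho=\epsilon_j$ for class-$j$ points, as (G3) allows. A trip ends in only one $j$-block, and $|P|\epsilon_j=n(r)/M$. Summing over trips gives
\begin{equation}
\sum_rn(r)\sum_bX_{r,b}\le M\Lambda.
\label{Eq:X}
\end{equation}

We next bound the deliveries within pauses. Let a trip end in a period whose first labels are $g_1,\dots,g_k$. Consider the runs whose pause contains that period. If such a run has level $j$, then the strips of its rows agree with $(g_1,\dots,g_k)$ in all coordinates above $j$ and differ from it in coordinate $j$. A strip therefore determines $j$, and its $j$th coordinate then determines the run. So different runs among these have disjoint sets of strips. Choose one pickup point of the trip from each cluster of these runs in which it makes a pickup. By (G3) and (G4), Lemma~\ref{Lem:Sep} applies with $\rho=\delta_j/2$ for class-$j$ points. The trips that end in the pause of $r$ make pickups in at least $Y_rn(r)/\delta_j$ of its clusters. Summing over trips gives
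\begin{equation}
\sum_rn(r)Y_r\le2\Lambda.
\label{Eq:Y}
\end{equation}

Now fix $r$ again, and condition on the policy's random bits and on all draws other than $\tau$. The calls before the end of the run's $b$th block are the same for all values $\tau\ge b$. By (R1), $X_{r,b}=x_b\mathbf 1\{\tau\ge b\}$ for constants $x_b\in[0,1]$. Since $\Pr(\tau\ge b)\ge1/2$ for $b\le M/2$, the conditional expectations satisfy
\[
\E X_r=\frac1M\sum_{b=1}^Mx_b\le\frac12+\frac1M\sum_{b\le M/2}x_b\le\frac12+\frac2M\,\E\sum_bX_{r,b}.
\]
Removing the conditioning and using \eqref{Eq:X} and \eqref{Eq:Y}, we get
\[
\E\sum_rn(r)(X_r+Y_r)\le\frac W2+4\,\E\Lambda\le\frac{3W}4 .
\]

At least $(1-X_r-Y_r)U$ of the class-$j$ individuals who call at the start of the last block of $r$ are not delivered before the pause ends. Each has service time at least $50Kn(r)$, and different runs concern different individuals. The expected total is therefore at least $50KU\cdot W/4$.
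\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Plane}]
Let $K=\lfloor N^{1/(8k)}\rfloor$, so that there are at most $N$ calls. We have $k=O(s^2)$. If $c$ is small enough, the bound on $s$ gives $N^{1/(16k)}\ge8kB^2$, and in particular $K\ge R$. By Lemmas~\ref{Lem:PlaneOpt} and~\ref{Lem:PlaneAlg}, for every policy some outcome of the draws gives a ratio of at least $K/(4B^2)\ge N^{1/(16k)}\ge N^{c/s^2}$.
\end{proof}

\section{Proof of Proposition~\ref{Prop:AllS}}
\label{Ap:AllS}

\begin{proof}
Let $q=k\,16^{k+1}$, $T_j=6\cdot16^j$, and $H=T_k$. For $j\in[k]$, group $j$ is a $q\times q$ grid with spacing $16^j/q^2$ and lower left corner $((j-1)/k,0)$. At each of the times $1,\dots,H$, exactly $4^j$ individuals call from each point of group $j$. There are $2^{O(k)}$ calls.

A trip through group $j$ needs length at most $3\cdot16^j$. By repeating it, a unit-speed bus delivers each of the group's $Hq^24^j$ individuals within time $T_j$. Taking $S(t)=\mathbf 1\{t\le T_j\}$, we see that the given schedule must deliver at least $Hq^24^j$ individuals within time $T_j$, for every $j$.

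Let the schedule have speed $s$. Let $p_l$ count the pairs consisting of a trip that ends by time $2H$ and a point of group $l$ at which that trip makes a pickup. By Lemma~\ref{Lem:Sep} and (R2),
\[
\sum_lp_l16^l\le2sHq^2.
\]
Each pair accounts for at most $T_j4^l$ individuals with service time at most $T_j$. The groups $l<j$ contain at most $Hq^24^j/3$ individuals in all. Hence $\frac23Hq^24^j\le T_j\sum_{l\ge j}p_l4^l$. Dividing by $4^j$ and summing over $j$ gives
\[
\tfrac23Hq^2k\le6\sum_lp_l4^l\sum_{j\le l}4^j\le8\sum_lp_l16^l\le16sHq^2,
\]
so $s\ge k/24$.
\end{proof}

\end{document}
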